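# A Nearly Linear Law for the Dimension of Maximum Variance Unfolding on Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum variance unfolding (MVU) reduces dimension by solving a semidefinite program in which the dimension is left free, in the hope that the optimum has low rank. We ask how many dimensions the optimum needs when the data lie on a closed surface of genus $g$. Complete graphs suggest the order $\sqrt g$. Colin de Verdière conjectured the same order for the dual quantity, the multiplicity of the first nonzero eigenvalue. We prove that the answer is $g^{1-o(1)}$. A solution of dimension at most $2g+3$ always exists for $g\ge2$, while on some uniformly sampled smooth surfaces *every* solution spreads its variance almost evenly over at least $g\exp(-2\sqrt{\log g\log\log g})$ directions. It follows that the multiplicity conjecture for Schrödinger operators fails even in its exponent.

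## 1 Introduction

High dimensional data often have few degrees of freedom, and manifold learning looks for coordinates that expose them. Maximum variance unfolding (MVU) [1] pulls the data as far apart as possible without lengthening any distance between neighbors. With a prescribed output dimension this problem is nonconvex. In practice the dimension is left free, which gives a semidefinite program, and the leading principal components of the optimum are kept. How much this truncation loses depends on the spectrum of the optimum.

Arias-Castro and Pelletier [2] identified the large sample limit of MVU and proved that it recovers manifolds isometric to convex sets. For a manifold with nontrivial topology, a more basic question comes first.

**Definition 1 (Unfolding Dimension Problem).** Given a closed manifold, find the least $p$ such that, for every metric and sampling density on it, MVU has a solution of dimension at most $p$.

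Nayatani [3] introduced this number as the *inflation dimension*. He gave upper bounds for particular metrics and left the study of the invariant to later work. It is modeled on the *rotational dimension* of a graph, due to Göring, Helmberg and Wappler [4]. Since MVU is dual to maximizing a spectral gap [3,4,5], it is related to an older problem.

**Definition 2 (Multiplicity Problem).** Given a closed manifold, find the largest multiplicity of the first nonzero eigenvalue of a weighted Laplacian on it.

In dimension three or more the multiplicity is unbounded [6], so surfaces are the case in which topology limits it. For genus $g\ge2$, Sévennec [7] proved the upper bound $2g+3$. Colin de Verdière [6,8] obtained the lower bound $\lfloor(5+\sqrt{48g+1})/2\rfloor$ from complete graphs and conjectured that it is exact. Fortier Bourque et al. [9] found counterexamples in a few small genera, including 10 and 17. Letrouit and Machado [10] proved a sublinear upper bound for pinched negative curvature. To our knowledge, no lower bound growing faster than $\sqrt g$ was known for either problem.

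A lower bound for the first problem demands more than one for the second. A star with $n$ leaves has multiplicity $n-1$, yet MVU on it always has a planar solution. More generally, if every solution on a graph has dimension at least $m$, then the graph has at least $m(m+1)/2$ edges [11]. If each edge uses a constant share of a handle, as in a complete graph, then $m=O(\sqrt g)$.

We avoid this barrier by giving the edges two separate jobs. A sparse algebraic graph, which uses the handles, supplies an $m$-dimensional eigenspace. Two large planar grids supply the constraints that force MVU to use all of it. Their leading effects on the eigenspace cancel, and only the edges attaching them cost any genus.

Our contributions are the following.

1. We determine the growth exponent in the unfolding dimension problem for surfaces: the answer is $g^{1-o(1)}$. The lower bound holds under uniform sampling and survives small changes of the metric and the density.
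2. We obtain the same law for the rotational dimension of graphs of genus $g$ and for the multiplicity problem. Thus the exponent in Sévennec's bound is optimal.

## 2 Maximum Variance Unfolding

We fix notation and then describe the discrete and continuum models.

### 2.1 Summary of Main Notations

The closed orientable surface of genus $g$ is $\Sigma_g$. Logarithms are natural. The space of real symmetric $m\times m$ matrices is $\mathrm{Sym}_m$, and $\otimes$ is the Kronecker product.

The *graph* of a symmetric matrix $M$ joins $i\ne j$ when $M_{ij}\neq0$. We call $M$ *admissible* if its off-diagonal entries are nonpositive, its graph is connected, and it has exactly one negative eigenvalue, counted with multiplicity. A *Jacobi matrix* is a symmetric tridiagonal matrix whose entries next to the diagonal are strictly negative.

For a map $f$ from a probability space to $\ell^2$, the *principal variances* $\nu_1\ge\nu_2\ge\cdots$ are the eigenvalues of its covariance operator. Their sum is $\operatorname{Var}(f)$. The *dimension* of $f$ is that of the closed affine hull of its image.

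### 2.2 Unfolding Models

Take a finite connected graph $G=(V,E)$, masses $s_i>0$ summing to one, and lengths $l_{ij}\ge0$. Discrete MVU is

$$
\max_{y:V\to\ell^2}\operatorname{Var}_s(y),\quad\text{s.t.}\quad \|y_i-y_j\|\le l_{ij}\ \text{ for } ij\in E. \tag{1}
$$

Take a smooth metric $h$ on $\Sigma_g$ and a probability measure $\mu$ with smooth positive density. Continuum MVU is

$$
\max_{f:\Sigma_g\to\ell^2}\operatorname{Var}_\mu(f),\quad\text{s.t.}\quad f\text{ is 1-Lipschitz for }h. \tag{2}
$$

A *solution* always means a maximizer. Let $\operatorname{rot}(g)$ be the least $p$ such that every instance of (1) on a graph embeddable in $\Sigma_g$ has a solution of dimension at most $p$. Define $\operatorname{infl}(g)$ in the same way for (2).

The *weighted Laplacian* of $(h,\mu)$ is the operator of the form $\int|da|_h^2\,d\mu$ on $L^2(\mu)$. Let $\operatorname{mult}(g)$ be the largest multiplicity of its first nonzero eigenvalue over all $(h,\mu)$.

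If $d\mu=\varphi^2\,d\mathrm{vol}_h$, multiplication by $\varphi$ turns this operator into the Schrödinger operator $-\Delta_h+(\Delta_h\varphi)/\varphi$. Conversely, every Schrödinger operator has this form up to an additive constant, with $\varphi$ its ground state. We use the following published result.

**Sévennec's bound [7].** On a closed surface of Euler characteristic $\chi<0$, the second eigenvalue of a Schrödinger operator with smooth metric and potential has multiplicity at most $5-\chi$. Hence $\operatorname{mult}(g)\le2g+3$ for $g\ge2$.

## 3 Analysis on the Dimension of MVU

Throughout, $t\ge1$ is an integer, $q>9t$ is a prime, and

$$
m=(q-1)\binom qt .
$$

**Theorem 1.** There is an instance of (1), on a graph of genus at most $2q^{t+2}$, whose solution is unique up to rigid motions. This solution has dimension $m$, and $\nu_1=\dots=\nu_m=1$.

**Theorem 2.** Let $g\ge2q^{t+2}$ and $0<\delta<1$. There is a smooth metric on $\Sigma_g$ such that, for the uniform measure, every solution of (2) satisfies

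$$
\sum_{k\le m}|\nu_k-1|+\sum_{k>m}\nu_k<\delta. \tag{3}
$$

For some $\gamma>0$, the same holds for all smooth metrics and densities within a factor $1+\gamma$ of these.

For fixed $t$ and $g=2q^{t+2}$, the dimension $m$ has order $g^{(t+1)/(t+2)}$. Already $t=1$ gives $g^{2/3}$. Letting $t$ grow gives the full law.

**Theorem 3.** For all sufficiently large $g$,

$$
g\,e^{-2\sqrt{\log g\,\log\log g}}\le\operatorname{rot}(g)\le\operatorname{infl}(g)\le\operatorname{mult}(g)\le2g+3 .
$$

The last three inequalities hold for every $g\ge2$.

By (3), keeping $p\le m$ principal components retains only about a fraction $p/m$ of the variance, although the data are intrinsically two-dimensional.

**Remark 1.** The surface of Theorem 2 embeds isometrically in $\mathbb R^{17}$ [12], so the effect is not caused by a large ambient dimension. It also appears on samples. Fix a target dimension $p\ge2g+3$. By Theorem 3, the continuum maximizers with values in $\mathbb R^p$ solve (2). By [2, Theorem 1], if the neighborhood radius tends to zero slowly enough, the outputs of MVU on independent samples approach this set of maximizers almost surely, uniformly over the sample.

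## 4 Proofs

### 4.1 Proof of Theorem 1

We start from Wenger's graph [13], whose spectrum was computed by Cioabă, Lazebnik and Li [14]. We repeat the computation because we need one more property: on the relevant eigenspace, the negative of a coordinate is a short sum of other coordinates.

**Lemma 1.** There is an admissible matrix $M_0$, whose graph has $q^{t+2}$ edges, with these properties.

1. Its kernel $K$ has dimension $m$. Its negative eigenvalue is $-\lambda_0$, where $\lambda_0<q$ and $\lambda_0$ is not an eigenvalue of $M_0$.
2. There are zero-one matrices $P$ and $\bar P$ with $m$ rows, having respectively one and $q-1$ ones per row, such that $P:K\to\mathbb R^m$ is bijective and $\bar Px=-Px$ for $x\in K$.

*Proof.* Consider the points of $\mathbb F_q^{t+1}$ and all affine lines with a direction $(1,a,\dots,a^t)$, $a\in\mathbb F_q$. There are $q^{t+1}$ points and equally many lines. Their incidence graph is $q$-regular and has $q^{t+2}$ edges.

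Let $N$ be the point-line incidence matrix. Then $NN^T=q\sum_aA_a$, where $A_a$ averages along the lines of direction $(1,a,\dots,a^t)$. The operator $A_a$ fixes the character $x\mapsto e^{2\pi\mathrm i\,\xi\cdot x/q}$ if

$$
\xi_0+\xi_1a+\dots+\xi_ta^t=0,
$$

and annihilates it otherwise. Let $n(\xi)$ count the roots $a\in\mathbb F_q$ of this equation. The adjacency eigenvalues of the incidence graph are then $\pm\sqrt{q\,n(\xi)}$.

We have $n(0)=q$, so the eigenvalue $q$ is simple and the graph is connected. For $\xi\ne0$ we have $n(\xi)\le t$. Equality holds for exactly $(q-1)\binom qt=m$ polynomials, and all of them have $\xi_t\ne0$. Hence

$$
M_0=\sqrt{qt}\,I-\begin{bmatrix}0&N\\N^T&0\end{bmatrix}
$$

is admissible, with nullity $m$ and $\lambda_0=q-\sqrt{qt}$. Each nonnegative eigenvalue equals $q+\sqrt{qt}$ or is at most $2\sqrt{qt}$. Since $q>9t$, none equals $\lambda_0$.

A vector of $K$ is determined by its values on the points. So we can choose $m$ points whose values are coordinates on $K$, and we let $P$ select them. On the points, a vector of $K$ is a combination of characters with $\xi_t\ne0$. It therefore sums to zero along every line of direction $(0,\dots,0,1)$. Let each row of $\bar P$ sum over the other $q-1$ points of this line through the corresponding selected point. $\Box$

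The next lemma is the classical Lanczos construction.

**Lemma 2.** Let $\kappa_1,\dots,\kappa_n$ be distinct reals, and let $\omega_1,\dots,\omega_n>0$ sum to one. There is a Jacobi matrix with eigenvalues $\kappa_i$ whose unit eigenvectors have first entries $\sqrt{\omega_i}$.

*Proof.* Put $D=\operatorname{diag}(\kappa_i)$ and $w=(\sqrt{\omega_i})_i$. The vectors $w,Dw,\dots,D^{n-1}w$ are independent, by Vandermonde's determinant. In their Gram–Schmidt basis, which begins with $w$, the matrix $D$ is tridiagonal with positive entries next to the diagonal. Change the sign of every second basis vector. $\Box$

We now build the grids. A planar network with $m$ terminals can carry about $m^2/2$ independent parameters, as is known from inverse problems for resistor networks [15]. Our first grid has this property. The second is a variant of the planar dual network, and it cancels the response of the first.

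**Proposition 1.** Put $L=4m^2$ and $R=e_1\otimes I_m\in\mathbb R^{Lm\times m}$. There are a number $c>0$, an upper bidiagonal $m\times m$ matrix $B$ with positive diagonal and negative superdiagonal, and symmetric matrices $H_1,H_2\succ qI$, such that:

1. $H_1$ and $H_2$ have nonpositive off-diagonal entries, and their graphs are $L\times m$ grids.
2. $R^TH_1^{-1}R+c\,B^TR^TH_2^{-1}RB=cI$.
3. If $z_i^T$ are the rows of $Z=H_1^{-1}R$, then the matrices $z_iz_i^T$ span $\mathrm{Sym}_m$.

*Proof.* Put $\theta_k=2^kq$ for $1\le k\le m$. By Lemma 2, there is a Jacobi matrix $T$ with eigenvalues $2\cosh\theta_k-2>q$ whose unit eigenvectors $v_k$ have nonzero first entries.

Let $T=B^TB$ be its Cholesky factorization. Then $B$ is upper bidiagonal with positive diagonal, and $T_{i,i+1}=B_{ii}B_{i,i+1}$ gives $B_{i,i+1}<0$. Since $[BB^T]_{i,i+1}=B_{i,i+1}B_{i+1,i+1}$, the matrix $BB^T$ is also Jacobi. It has the same eigenvalues as $T$.

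Let $J$ be the $L\times L$ Jacobi matrix with $2$ on the diagonal and $-1$ next to it. Its eigenvalues $\kappa_i$ are distinct and positive, and the squares $\omega_i$ of the first entries of its unit eigenvectors are positive. Put $c=\sum_i\omega_i/\kappa_i$. Lemma 2 gives a Jacobi matrix $J'$ with eigenvalues $\kappa_i$ and weights $\omega_i/(c\kappa_i)$. Define

$$
H_1=J\otimes I+I\otimes T,\qquad H_2=J'\otimes I+I\otimes BB^T .
$$

Both exceed $qI$, and item 1 holds.

Diagonalizing $J$ and $J'$ shows that the left side of item 2 is

$$
\sum_i\frac{\omega_i}{\kappa_i}\Big[\kappa_i(\kappa_iI+T)^{-1}+B^T(\kappa_iI+BB^T)^{-1}B\Big].
$$

The second term in the bracket equals $T(\kappa_iI+T)^{-1}$. So every bracket is $I$, which proves item 2.

For item 3, split $Z$ into $m\times m$ blocks $Z_1,\dots,Z_L$. With $Z_0=I$ and $Z_{L+1}=0$, the equation $H_1Z=R$ reads $(2I+T)Z_j=Z_{j-1}+Z_{j+1}$. Hence

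$$
Z_{L+1-j}=\sum_k\frac{\sinh(j\theta_k)}{\sinh((L+1)\theta_k)}\,v_kv_k^T .
$$

The first row of this block is $\sum_k\sinh(j\theta_k)\,b_k^T$, where $b_k$ is a nonzero multiple of $v_k$ that does not depend on $j$.

Suppose $\Xi\in\mathrm{Sym}_m$ is orthogonal to every $z_iz_i^T$. Then

$$
\psi(x)=\sum_{k,l}(b_k^T\Xi b_l)\sinh(x\theta_k)\sinh(x\theta_l)
$$

vanishes at $x=1,\dots,L$. It is a combination of at most $4m^2=L$ real exponentials. By Rolle's theorem, a nonzero such combination has at most $L-1$ real zeros, so $\psi\equiv0$.

The sums $\theta_k+\theta_l$ with $k\le l$ are distinct. If some $b_k^T\Xi b_l$ were nonzero, the pair with the largest sum among these would dominate $\psi$ as $x\to\infty$. So all of them vanish, and $\Xi=0$ because the $b_k$ form a basis. $\Box$

Next we attach the grids to $M_0$. The use of transversality to preserve a multiple eigenvalue follows Colin de Verdière [16].

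**Proposition 2.** There is an admissible matrix $M$ of nullity $m$, whose graph has genus at most $2q^{t+2}$, such that:

1. If $-\lambda$ is its negative eigenvalue, then $\lambda$ is not an eigenvalue of $M$.
2. If the columns of $U$ form a basis of $\ker M$ and $u_i^T$ are the rows of $U$, then the matrices $u_iu_i^T$ span $\mathrm{Sym}_m$.

*Proof.* Write $B=B_+-B_-$, where $B_+$ is the diagonal part. The matrices

$$
C_1=RP,\qquad C_2=\sqrt c\,R\,(B_+P+B_-\bar P)
$$

are nonzero and entrywise nonnegative. They have at most $m$ and $mq$ nonzero entries, respectively. For $\varepsilon\in\mathbb R$ and $\eta\in\mathbb R^{Lm}$, put

$$
M(\varepsilon,\eta)=\begin{bmatrix}
M_0+\varepsilon^2cP^TP&-\varepsilon C_1^T&-\varepsilon C_2^T\\
-\varepsilon C_1&H_1+\operatorname{diag}\eta&0\\
-\varepsilon C_2&0&H_2
\end{bmatrix}.
$$

Since $P^TP$ is diagonal, for $\varepsilon>0$ all off-diagonal entries are nonpositive, and the graph is connected.

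Draw the two grids and the vertices of $M_0$ disjointly on a sphere, and route each remaining edge over its own handle. The number of handles is at most

$$
q^{t+2}+m(q+1)=q^{t+2}+(q^2-1)\binom qt\le2q^{t+2}.
$$

It remains to choose $\varepsilon$ and $\eta$. For small $\eta$ the two grid blocks are positive definite. Their Schur complement is $S=M_0+\varepsilon^2F(\eta)$, where

$$
F(\eta)=cP^TP-C_1^T(H_1+\operatorname{diag}\eta)^{-1}C_1-C_2^TH_2^{-1}C_2 .
$$

Let the columns of $U_0$ be the basis of $K$ with $PU_0=I$. Lemma 1 gives $C_1U_0=R$ and $C_2U_0=\sqrt c\,RB$. Thus, by Proposition 1,

$$
U_0^TF(0)U_0=0,\qquad \frac{\partial}{\partial\eta_i}\,U_0^TF(\eta)U_0\Big|_{\eta=0}=z_iz_i^T. \tag{4}
$$

Let the columns of $W$ be an orthonormal basis of $K^\perp$. Near $(\varepsilon,\eta)=(0,0)$, the matrix $W^TSW$ is invertible and has exactly one negative eigenvalue. Its Schur complement in $[U_0,W]^TS[U_0,W]$ is $\varepsilon^2\Phi(\varepsilon,\eta)$, where

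$$
\Phi(\varepsilon,\eta)=U_0^TFU_0-\varepsilon^2\,U_0^TFW(W^TSW)^{-1}W^TFU_0 .
$$

This is a smooth map into $\mathrm{Sym}_m$. By (4) and item 3 of Proposition 1, it vanishes at $(0,0)$ and its derivative in $\eta$ is onto there. The implicit function theorem gives $\eta(\varepsilon)\to0$ with $\Phi(\varepsilon,\eta(\varepsilon))=0$.

Take $M=M(\varepsilon,\eta(\varepsilon))$ with $\varepsilon>0$ small. Inertia is additive under Schur complements, so $M$ has exactly one negative eigenvalue and nullity $m$.

As $\varepsilon\to0$, we have $M\to M_0\oplus H_1\oplus H_2$ and $\lambda\to\lambda_0$. The spectrum of the limit avoids $\lambda_0$, by Lemma 1 and because $H_1,H_2\succ qI$. So item 1 holds for small $\varepsilon$.

The kernel of $S$ has the basis

$$
U_\varepsilon=U_0-\varepsilon^2W(W^TSW)^{-1}W^TFU_0 .
$$

On the first grid, the corresponding basis of $\ker M$ equals

$$
\varepsilon\,(H_1+\operatorname{diag}\eta(\varepsilon))^{-1}C_1U_\varepsilon=\varepsilon\,(Z+o(1)).
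$$

The spanning property is open, and it is unaffected by scaling or by a change of basis. So item 2 follows from item 3 of Proposition 1. $\Box$

The last step is a stress matrix argument of the kind introduced by Connelly [17].

*Proof of Theorem 1.* Take $M$ from Proposition 2, and choose $U$ with orthonormal columns. By the Perron–Frobenius theorem, $M\pi=-\lambda\pi$ for a positive unit vector $\pi$. On the graph of $M$, define

$$
s_i=\pi_i^2,\qquad y_i=u_i/\pi_i,\qquad l_{ij}=\|y_i-y_j\|,\qquad w_{ij}=-\pi_i\pi_jM_{ij}>0 .
$$

Then $\sum_is_iy_i=U^T\pi=0$ and $\sum_is_iy_iy_i^T=U^TU=I_m$. So $y$ is feasible and has the stated principal variances.

Put $\Pi=\operatorname{diag}\pi$. The matrix $\Pi(M+\lambda I)\Pi$ annihilates constants and has off-diagonal entries $-w_{ij}$. Therefore

$$
[\Pi(M+\lambda I)\Pi a]_i=\sum_{j\sim i}w_{ij}(a_i-a_j)\qquad\text{for all }a\in\mathbb R^V. \tag{5}
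$$

If $\sum_is_ia_i=0$, then $\Pi a\perp\pi$. Since $M$ is positive semidefinite on $\pi^\perp$,

$$
\sum_{ij\in E}w_{ij}(a_i-a_j)^2\ge\lambda\sum_is_ia_i^2,
$$

with equality exactly when $\Pi a\in\ker M$. Applying this to each coordinate of a centered feasible $y'$ gives

$$
\lambda\operatorname{Var}(y')\le\sum_{ij\in E}w_{ij}\|y'_i-y'_j\|^2\le\sum_{ij\in E}w_{ij}l_{ij}^2=\lambda\operatorname{Var}(y).
$$

Hence $y$ is a solution.

If $y'$ is also a solution, both inequalities are equalities. The first gives $y_i'=Ay_i$ for a linear map $A:\mathbb R^m\to\ell^2$. With $\Xi=A^TA-I$, the second gives $(y_i-y_j)^T\Xi(y_i-y_j)=0$ on every edge.

Put $\phi_i=y_i^T\Xi y_i$. On every edge we then have $\phi_i-\phi_j=2y_i^T\Xi(y_i-y_j)$. By (5), $\sum_{j\sim i}w_{ij}(y_i-y_j)=\lambda s_iy_i$, so

$$
\sum_{j\sim i}w_{ij}(\phi_i-\phi_j)=2\lambda s_i\phi_i .
$$

By (5) again, this says $M\Pi\phi=\lambda\Pi\phi$. Item 1 of Proposition 2 forces $\phi=0$, and item 2 then forces $\Xi=0$. So $A$ is an isometry. $\Box$

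**Remark 2.** A symmetric $X$ with $MX=0$ has the form $U\Xi U^T$, so by item 2 it vanishes whenever its diagonal does. Thus $M$ has the strong Arnold property, and its graph has Colin de Verdière number [16] at least $m$.

### 4.2 Proof of Theorem 2

We show that any embedded instance of (1) is a limit of uniformly sampled surfaces.

**Proposition 3.** Fix an instance of (1) on a graph embedded in $\Sigma_g$. There are smooth metrics $h_n$ on $\Sigma_g$, with uniform probability measures $\mu_n$, that have the following property. Let $f_n$ solve (2) for any metric and density within a factor $1+1/n$ of those of $(h_n,\mu_n)$. Then, along a subsequence, the principal variances of $f_n$ converge in $\ell^1$ to those of a solution of (1).

*Proof.* Let $y$ be a solution of (1) with values in $\mathbb R^{|V|}$. Represent the vertices by disjoint closed coordinate squares $D_i\cong[0,1]^2$. Represent the edges by disjoint smooth arcs that meet the squares only at their ends.

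Choose a smooth map $Y:\Sigma_g\to\mathbb R^{|V|}$ that equals $y_i$ near $D_i$ and runs monotonically through the segment $[y_i,y_j]$ along the arc $ij$. To obtain it, define it on neighborhoods of the squares and arcs and multiply by a cutoff.

Let $h_0$ be a smooth metric that equals $|dx|^2$ on each square. Let $\beta\ge0$ be a smooth $\mathbb Z^2$-periodic function of mean one that vanishes near the lines of the integer grid. Define

$$
h_n=\|dY\|^2+n^{-2}h_0+n\sum_is_i\,\mathbf 1_{D_i}\,\beta(nx)\,|dx|^2 .
$$

This is a smooth metric with the following properties. The implied constants do not depend on $n$.

* The map $Y$ is 1-Lipschitz, and the arc $ij$ has length at most $l_{ij}+O(1/n)$.
* Each $D_i$ has diameter $O(n^{-1/2})$. Indeed, any of its points is within $O(\sqrt n/n)$ of the grid of mesh $1/n$, and along that grid the metric is $n^{-2}|dx|^2$.
* Outside the squares, $h_n\le\|dY\|^2+h_0$. So the area outside the squares and the diameter of the surface are $O(1)$.
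* The area of $D_i$ is $ns_i+n^{-2}$. Hence $\mu_n(D_i)\to s_i$.

Pick $x_i\in D_i$, and give the configuration $y^{(n)}_i=f_n(x_i)$ the masses $s_i$. By the last three properties, the covariance operators of $f_n$ and $y^{(n)}$ differ by $o(1)$ in trace norm. Likewise $\operatorname{Var}(Y)\to\operatorname{Var}(y)$. Since $Y/(1+1/n)$ is feasible for the problem that $f_n$ solves,

$$
\liminf_n\operatorname{Var}(y^{(n)})\ge\operatorname{Var}(y).
$$

The first two properties give $\|y_i^{(n)}-y_j^{(n)}\|\le l_{ij}+o(1)$ on every edge. After rigid motions, the configurations $y^{(n)}$ lie in a bounded subset of $\mathbb R^{|V|}$, so a subsequence converges. Its limit is feasible and has variance at least $\operatorname{Var}(y)$, so it solves (1).

Finally, the $\ell^1$ distance between the ordered spectra of two covariance operators is at most their distance in trace norm. This gives the stated convergence. $\Box$

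*Proof of Theorem 2.* Apply Proposition 3 to the instance of Theorem 1, whose graph embeds in $\Sigma_g$. Suppose that for every $n$, some metric and density within a factor $1+1/n$ of $(h_n,\mu_n)$ had a solution violating (3). Along a subsequence, the principal variances of these solutions would converge in $\ell^1$ to $m$ ones followed by zeros, which is a contradiction. So some $h_n$ has the required property, with $\gamma=1/n$. $\Box$

### 4.3 Proof of Theorem 3

The upper bound uses the duality between variance and spectral gap [3,4,5]. An optimal dual tensor need not be smooth or positive definite, so we optimize over finite families and pass to a limit.

**Proposition 4.** For $g\ge2$, every instance of (2) has a solution of dimension at most $\operatorname{mult}(g)$.

*Proof.* Let $v$ be the supremum in (2). Consider smooth positive definite forms $\sigma$ on the cotangent bundle, normalized by $\int\operatorname{tr}_h\sigma\,d\mu=1$. Put

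$$
Q_\sigma(a)=\int\sigma(da,da)\,d\mu,\qquad \lambda(\sigma)=\min_{a\in H^1\text{ nonconstant}}\frac{Q_\sigma(a)}{\operatorname{Var}(a)} .
$$

For vector-valued maps, sum $Q_\sigma$ over the coordinates. Every feasible $f$ has $Q_\sigma(f)\le1$, so $v\le1/\lambda(\sigma)$.

Choose a sequence $\sigma_1,\sigma_2,\dots$ that is dense among the normalized forms in the uniform norm. Fix $n$. Let $\sigma^*$ maximize the continuous function $\lambda$ on $\mathcal C=\operatorname{conv}(\sigma_1,\dots,\sigma_n)$, with value $\lambda^*$ and eigenspace $\mathcal N$. The operator of $Q_{\sigma^*}$ is the weighted Laplacian of $((\sigma^*)^{-1},\mu)$. Hence $\dim\mathcal N\le\operatorname{mult}(g)$.

For $\sigma\in\mathcal C$, let $\widehat Q_\sigma$ be the matrix of $Q_\sigma$ in an $L^2(\mu)$-orthonormal basis of $\mathcal N$. By first order perturbation theory [18], the one-sided derivative of $\lambda$ at $\sigma^*$ in the direction $\sigma-\sigma^*$ is $\lambda_{\min}(\widehat Q_\sigma)-\lambda^*$. It is nonpositive because $\sigma^*$ is a maximizer. The minimax theorem gives

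$$
\min_{\Omega\succeq0,\ \operatorname{tr}\Omega=1}\ \max_{\sigma\in\mathcal C}\operatorname{tr}(\Omega\widehat Q_\sigma)=\max_{\sigma\in\mathcal C}\lambda_{\min}(\widehat Q_\sigma)\le\lambda^* .
$$

Let a minimizing $\Omega$ have eigenvalues $\alpha_k$ and orthonormal eigenvectors $a_k\in\mathcal N$. The centered map $f^{(n)}=(\sqrt{\alpha_k/\lambda^*}\,a_k)_k$ has at most $\operatorname{mult}(g)$ coordinates and satisfies

$$
\operatorname{Var}(f^{(n)})=1/\lambda^*\ge v,\qquad Q_{\sigma_j}(f^{(n)})\le1\quad(j\le n).
$$

By Sévennec's bound, $\operatorname{mult}(g)$ is finite. The constraint for $j=1$ bounds $f^{(n)}$ in $H^1(\Sigma_g;\mathbb R^{\operatorname{mult}(g)})$. So a subsequence converges weakly in $H^1$ and strongly in $L^2$ to a map $f$ with $\operatorname{Var}(f)\ge v$.

Weak lower semicontinuity gives $Q_{\sigma_j}(f)\le1$ for all $j$. By density and scaling, $Q_\sigma(f)\le\int\operatorname{tr}_h\sigma\,d\mu$ for every smooth positive semidefinite $\sigma$. Take $\sigma=\rho\,X\otimes X$, for arbitrary smooth $\rho\ge0$ and smooth vector fields $X$. This shows that $df$ has operator norm at most one almost everywhere. So $f$ has a 1-Lipschitz representative, which is a solution. $\Box$

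*Proof of Theorem 3.* Proposition 4 and Sévennec's bound give $\operatorname{infl}(g)\le\operatorname{mult}(g)\le2g+3$.

Given an instance of (1) embedded in $\Sigma_g$, apply Proposition 3 with solutions $f_n$ of dimension at most $\operatorname{infl}(g)$. The resulting solution of (1) has at most $\operatorname{infl}(g)$ nonzero principal variances. All masses are positive, so this also bounds its dimension. Hence $\operatorname{rot}(g)\le\operatorname{infl}(g)$.

For the lower bound, put

$$
\Lambda=\log g,\qquad t=\Big\lfloor\sqrt{\Lambda/\log\Lambda}\Big\rfloor,\qquad x=(g/2)^{1/(t+2)} .
$$

Bertrand's postulate gives a prime $q\in[x/2,x]$. Then $2q^{t+2}\le g$, and $q>9t$ when $g$ is large. By Theorem 1,

$$
\operatorname{rot}(g)\ge(q-1)\binom qt\ge\frac q2\Big(\frac qt\Big)^t\ge\frac{g}{2^{t+4}\,x\,t^t}.
$$

The logarithm of the denominator is at most

$$
\frac{\Lambda}{t}+t\log t+O(t)=\Big(\frac32+o(1)\Big)\sqrt{\Lambda\log\Lambda}.
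$$

For large $g$ this is less than $2\sqrt{\Lambda\log\Lambda}$. $\Box$

## 5 Conclusions

On a closed surface of genus $g$, MVU needs $g^{1-o(1)}$ dimensions in the worst case, and the variance can be shared almost equally among them. The same law governs the rotational dimension of graphs of genus $g$ and the multiplicity of the first nonzero eigenvalue of weighted Laplacians. For all three quantities, complete graphs are far from extremal.

We have determined the exponent but not the exact order, and whether the growth is linear remains open. Our examples concern exact optima and come with no curvature bound. It would be useful to know how the dimension behaves when the curvature and the injectivity radius are controlled.
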